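# Local Universality of Fixed-Order Backpropagation on Wide One-Hidden-Layer Networks with Noisy Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Online backpropagation (BP) with a small learning rate is a perturbed gradient method. We show that the perturbation can carry arbitrary dynamics. The setting is a sufficiently wide sigmoid network with one hidden layer and input dimension $p\ge2$, trained on squared error without momentum or weight decay. The number of distinct training inputs exceeds the number of hidden units and falls short of the number of weights by at least $d$, where $d\le p+1$. Each input occurs many times with noisy targets.

For generic inputs, and near a generic minimizer, one fixed order of the examples makes the rescaled weights follow any prescribed polynomial vector field on a trapping region in $\mathbb R^d$, to any accuracy. The required width depends only on $p$ and the degree. The same order works for all small learning rates and for all time. As a consequence, there are orders for which the weights converge if and only if the learning rates are square summable, and orders for which BP has positive entropy at every small fixed learning rate.

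## 1 INTRODUCTION

Online BP addresses the problem

$$\min_{x\in\mathbb R^n} f(x):=\sum_{t=1}^N f_t(x) \tag{1}$$

by taking a gradient step on each partial error $f_t$ in turn. Mangasarian & Solodov (1994) analyzed it as a deterministic, nonmonotone perturbation of the gradient method. They obtained stationarity of accumulation points for learning rates with $\sum\eta_i=\infty$ and $\sum\eta_i^2<\infty$. They suggested that conditions of this kind are unavoidable, and they objected to calling BP a descent method.

This leaves open what the weights do when the learning rate is fixed or decreases slowly. For linear least squares, a small fixed rate gives convergence of the end-of-epoch weights (Luo, 1991). For nonlinear problems with a Łojasiewicz inequality, bounded iterates converge for rates $i^{-a}$ with $1/2<a\le1$, whatever the order of the examples (Li, Milzarek & Qiu, 2023).

Outside this range, slow motion along the set of minimizers becomes important. With independent label noise, that motion descends an implicit regularizer (Blanc et al., 2020; Li, Wang & Arora, 2022). Averaging an epoch over all orders also produces a modified objective (Smith et al., 2021). A fixed order contributes additional Lie bracket terms (Dherin, 2023; Sweeney, 2026), and experiments show that reordering can change the result of training (Shumailov et al., 2021).

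We prove that, in the setting described in the abstract, these bracket terms can reproduce any polynomial dynamical system locally. Thus there may be no function at all that BP descends, however small the learning rate.

Complicated behavior of gradient methods has been established before, using large learning rates (Kong & Tao, 2020) or specially built training sequences (Chatziafratis, Roughgarden & Wang, 2019). Here the inputs are generic, the targets may be random, and the learning rate is chosen last. Only the order is designed. We know of no earlier universality theorem of this kind.

The proof borrows two ideas. Producing brackets from small loops is classical in control theory (Sussmann & Liu, 1991). Realizing Taylor jets to obtain complicated dynamics follows Poláčik (1991). The main new step, Lemma 3.3, shows that brackets control all hidden units independently, although there are fewer inputs than weights.

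## 2 UNIVERSALITY OF THE BACKPROPAGATION ALGORITHM

We use the following notation.

$\sigma$ : The hyperbolic tangent or the logistic function. We put $\tilde\xi=(\xi,1)$ for $\xi\in\mathbb R^p$.

$x=(c,a_1,\dots,a_m,w_1,\dots,w_m)$ : The $n=m(p+2)+1$ weights and thresholds, all of which are trained. The network output is
$$\Phi(x;\xi)=c+\sum_{h=1}^m a_h\,\sigma(w_h\cdot\tilde\xi).$$

$\xi_1,\dots,\xi_q$ : The distinct training inputs. We write $\Phi_j=\Phi(\cdot\,;\xi_j)$ and $\Phi=(\Phi_1,\dots,\Phi_q)$.

$R$ : The number of examples per input, so that $N=qR$. Example $t$ has input $\xi_{j(t)}$, target $y_t$ and error $f_t=\frac12(\Phi_{j(t)}-y_t)^2$.

$\bar y_j$ : The mean target of input $j$. The residuals are $r_t=\bar y_{j(t)}-y_t$.

$M=\{x:\Phi(x)=\bar y\}$ : When nonempty, this is the set of global minimizers, since $f=\frac R2|\Phi-\bar y|^2+\text{const}$.

A training set is *$B$-noisy* if $|r_t|\le B$ for all $t$ and $\sum_{j(t)=j}|r_t|\ge R/B$ for all $j$. A *trapping region* of a vector field is a compact domain with smooth boundary on which the field points strictly inward.

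**Algorithm 2.1. *Online BP with a Fixed Order.***
*Number the examples once. Given $x^i$ and a learning rate $\eta_i>0$, set*

$$x^{i,1}=x^i,\qquad x^{i,t+1}=x^{i,t}-\eta_i\nabla f_t(x^{i,t})\quad(1\le t\le N),\qquad x^{i+1}=x^{i,N+1}. \tag{2}$$

We write $x^{i+1}=G_{\eta_i}(x^i)$.

**Theorem 2.1.** *Let $p\ge2$, $1\le d\le p+1$, $k\ge1$ and $J=\binom{p+k+4}{p+1}$. Suppose that*

$$m\ge 8(J+1)^2,\qquad m+1\le q\le n-d. \tag{3}$$

*The following holds for almost every $(x^*,\xi_1,\dots,\xi_q)$.*

*Let $V$ be a polynomial vector field on $\mathbb R^d$ of degree at most $k$, with trapping region $D$. Let $\varepsilon>0$ and $B\ge1$. There are $\rho,\delta,R_0>0$ such that every $B$-noisy training set on these inputs with*

$$R\ge R_0,\qquad |\bar y-\Phi(x^*)|\le\delta \tag{4}$$

*has an order with the properties below.*

*There are $\tau,\eta_*>0$, a compact set $\mathcal T$ with nonempty interior within distance $\varepsilon$ of $x^*$, and a smooth map $z$ defined near $\mathcal T$ with $z(\mathcal T)=D$. On $\mathcal T$, the map $z$ is within $\varepsilon$ of the first $d$ coordinates of $(w_1-w_1^*)/\rho$. For every $x^0\in\mathcal T$ and all rates $0<\eta_i\le\eta_*$:*

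*(i) The iterates stay in $\mathcal T$. With $\gamma_i=\tau\eta_i^2$, for all $i<i'$,*

$$\Big|z(x^{i'})-z(x^i)-\sum_{l=i}^{i'-1}\gamma_lV(z(x^l))\Big|\le\varepsilon\Big(1+\sum_{l=i}^{i'-1}\gamma_l\Big). \tag{5}$$

*(ii) If $\sum\eta_i=\infty$, then $\limsup\,(f(x^i)-\min f)\le\text{const}\cdot\limsup\eta_i^2$. If $\sum\eta_i^2<\infty$, the iterates converge.*

*(iii) If $\eta_i\equiv\eta$, the iterates approach a forward invariant $C^1$ manifold $\mathcal N_\eta$, independent of $x^0$, at a geometric rate. The map $z$ is a diffeomorphism of $\mathcal N_\eta$ onto $D$, and in this coordinate $G_\eta$ is*

$$z\mapsto z+\tau\eta^2V_\eta(z),\qquad \|V_\eta-V\|_{C^1(D)}\le\varepsilon. \tag{6}$$

**Remark 2.1.** Suppose the targets are the outputs of the network $x^*$ plus independent copies of a bounded, centered, nonzero random variable. For suitable $B$, the hypotheses on the targets then hold with probability tending to one as $R\to\infty$. One such training set realizes any given finite list of admissible fields, by different orders.

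In the two corollaries, (3) is assumed, $(x^*,\xi_1,\dots,\xi_q)$ lies outside a null set, and the training set is $B$-noisy and satisfies (4) for suitable $\delta,R_0$.

**Corollary 2.2. Square summability is the exact condition.** *Let $d=2$ and $k=3$. There are an order, a set $\mathcal T$ and $\eta_*>0$ as above such that, for all $x^0\in\mathcal T$ and all $0<\eta_i\le\eta_*$,*

$$\{x^i\}\text{ converges}\iff\sum_i\eta_i^2<\infty.$$

*When the series diverges, the network's output at some test input also fails to converge. For each $0<\eta\le\eta_*$, the map $G_\eta$ has no fixed point in $\mathcal T$, and no continuous function strictly decreases under $G_\eta$ throughout $\mathcal T$.*

**Corollary 2.3. Chaos at every small learning rate.** *There is an absolute constant $k_0$ with the following property. For $d=3$ and $k=k_0$, there is one order for which $G_\eta$ has positive topological entropy on $\mathcal N_\eta$ for every sufficiently small $\eta>0$.*

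**Remark 2.2.** By (ii), this behavior is invisible in the training error up to $O(\eta^2)$. The amplitude $\rho$ is small, but it does not shrink with the learning rate. If $d\le p-1$ and $q\le n-d-1$, the motion has order one in the predictions at suitable distant test inputs (Remark 3.1).

**Remark 2.3.** Repeated inputs provide both a manifold of minimizers and nonzero partial gradients on it. The theorem makes no claim about noiseless data, deeper networks or a typical order. We do not estimate $R_0$ or $\eta_*$.

## 3 MATHEMATICAL APPENDIX: REALIZATION OF VECTOR FIELDS BY ORDERING

Taylor expansion of (2) gives

$$G_\eta=\mathrm{id}-\eta\nabla f+\eta^2Q+O(\eta^3),\qquad Q=\sum_{s<t}\nabla^2f_t\,\nabla f_s. \tag{7}$$

Where $D\Phi(x)$ has rank $q$, let $\Pi_x$ be the orthogonal projection onto its kernel. For a $q\times q$ matrix $C$, put

$$X_C=\sum_{j,l}C_{jl}\,\nabla^2\Phi_l\,\nabla\Phi_j .$$

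On $M$ we have $\nabla f_t=r_t\nabla\Phi_{j(t)}$ and $\nabla^2f_t=r_t\nabla^2\Phi_{j(t)}+\nabla\Phi_{j(t)}\nabla\Phi_{j(t)}^{\top}$. Since $\Pi\nabla\Phi_j=0$,

$$\Pi Q=\Pi X_A\ \text{ on }M,\qquad A_{jl}=\sum_{s<t,\ j(s)=j,\ j(t)=l}r_sr_t. \tag{8}$$

We first show that the order controls $A$.

**Lemma 3.1.** *Let $C$ be antisymmetric and $B\ge1$. There is $\kappa>0$ such that, for large $R$, every $B$-noisy training set has an order with $A=\kappa R^2C+O(R)$. All constants depend only on $C$, $q$ and $B$.*

**Proof.** The residuals of each input sum to zero. Hence its positive residuals sum to at least $R/(2B)$, and so do the moduli of its negative residuals.

For each pair with $C_{jl}>0$, put $\lambda=R\sqrt{\kappa C_{jl}}$. Select two groups of examples of input $j$ whose residual sums are within $B$ of $\lambda$ and of $-\lambda$. Do the same for input $l$. For small $\kappa$ and large $R$, greedy selection makes all these groups disjoint.

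Present the four groups of a pair consecutively, in the order $j^+,l^+,j^-,l^-$. After all pairs, present the unused examples, one input at a time. Each of these last groups has residual sum $O(1)$.

For $j\ne l$, the entry $A_{jl}$ depends only on the group sums. Replacing these by their ideal values $\pm\lambda$ and $0$ changes it by $O(R)$. With ideal values, different quadruples do not interact, because each has zero sum for each input. The quadruple for $(j,l)$ contributes $\lambda^2-\lambda^2+\lambda^2$ to $A_{jl}$ and $-\lambda^2$ to $A_{lj}$. Finally, $A_{jj}=-\frac12\sum_{j(t)=j}r_t^2=O(R)$. ∎

We shall use two standard facts. A nonzero analytic function on a Euclidean space vanishes only on a null set. Consequently, $b$ linearly independent analytic functions have an invertible evaluation matrix at almost every $b$-tuple of points.

Write $w=(\omega,b)$ with $\omega\in\mathbb R^p$. The independence behind part (b) of the next lemma is known (Fukumizu, 1996). We include a short proof.

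**Lemma 3.2.** *(a) If $\omega\ne0$, the constant $1$ and the derivatives $\partial_w^I\sigma(w\cdot\tilde\xi)$, over all multi-indices $I$, are linearly independent functions of $\xi$.*

*(b) For almost every $(x,\xi_1,\dots,\xi_q)$, every $q$ columns of $D\Phi(x)$ are independent.*

**Proof.** (a) The derivative equals $\tilde\xi^{I}\sigma^{(|I|)}(w\cdot\tilde\xi)$. The function $\sigma^{(s)}$ is a polynomial in $\sigma$ of degree exactly $s+1$, and $\sigma(w\cdot\tilde\xi)$ is transcendental over $\mathbb R(\xi)$. In a linear relation, the coefficient of the highest power of $\sigma$ must therefore vanish. For fixed $|I|$ the monomials $\tilde\xi^I$ are distinct, so all coefficients of highest order are zero. Now descend in the order.

(b) Take all $a_h\ne0$ and the $\omega_h$ pairwise nonparallel. It suffices to show that the $n$ components of $\nabla_x\Phi(x;\xi)$ are independent functions of $\xi$. A relation among them has the form

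$$\lambda_0+\sum_h\big[\lambda_h\sigma(w_h\cdot\tilde\xi)+(\mu_h\cdot\tilde\xi)\,\sigma'(w_h\cdot\tilde\xi)\big]=0.$$

Fix $h$. Choose $e$ orthogonal to $\omega_h$ and to no other $\omega_{h'}$. Replace $\xi$ by $\xi+Te$ and let $T\to\infty$. The other brackets tend to constants independent of $\xi$. Bracket $h$ is affine in $T$, so it is independent of $T$ and constant in $\xi$. By (a), $\lambda_h=0$ and $\mu_h=0$. This holds for every $h$, and then $\lambda_0=0$. ∎

**Lemma 3.3. Independent control of the hidden units.** *Under (3), almost every $(x^*,\xi_1,\dots,\xi_q)$ has the following property. Given polynomial vector fields $P_1,\dots,P_m$ on $\mathbb R^{p+1}$ of degree at most $k$, there is an antisymmetric $C$, depending linearly on them, such that $X_C$ has zero $c$- and $a$-components, and its $w_h$-component near $x^*$ is*

$$P_h(w_h-w_h^*)+O(|w_h-w_h^*|^{k+1}),\qquad h=1,\dots,m. \tag{9}$$

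**Proof.** Put $g_j(w)=\sigma(w\cdot\tilde\xi_j)$ and $K_C(w,w')=\sum C_{jl}\,g_j(w)g_l(w')$.

*Reduction to kernels.* The $c$-component of $X_C$ is zero. Its $a_h$-component is $a_h\sum C_{jl}\nabla g_j\cdot\nabla g_l$, which vanishes by antisymmetry. Its $w_h$-component is

$$\sum_{j,l}C_{jl}\big(g_j\nabla g_l+a_h^2\nabla^2g_l\nabla g_j\big)(w_h)=\big[\nabla_{w'}K_C+a_h^2\,\nabla_{w'}(\nabla_w\cdot\nabla_{w'})K_C\big](w_h,w_h). \tag{10}$$

Use the variables $s=(w+w')/2-w_h^*$ and $t=w'-w$, and consider the antisymmetric polynomial

$$K=P_h(s)\cdot t+(U(s)\cdot t)\,|t|^2.$$

On the diagonal, $\nabla_{w'}K=P_h$. The second summand contributes $-(2p+6)U$ to $\nabla_{w'}(\nabla_w\cdot\nabla_{w'})K$ there. Hence some $U$ of degree at most $k$, linear in $P_h$, makes the coefficient of $a_h^2$ vanish.

It therefore suffices to prove that the linear map

$$C\mapsto\big(\text{Taylor polynomial of }K_C\text{ of degree }k+3\text{ at }(w_h^*,w_h^*)\big)_{h=1}^m \tag{11}$$

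is onto the space of $m$-tuples of antisymmetric polynomials of degree at most $k+3$. Its matrix is analytic in the weights and inputs, so one surjective instance is enough. Below, "jet" means Taylor polynomial of degree $k+3$.

*A surjective instance.* Let $\nu=\lceil\sqrt{2m}\,\rceil+1$. Then $\binom\nu2\ge m$, and (3) gives $\nu(J+1)\le m<q$. Take points $o_1,\dots,o_\nu$ in a plane in $\mathbb R^p$, no three collinear. Assign distinct pairs $\{\alpha,\beta\}$ to the hidden units.

For the unit $h$ with pair $\{\alpha,\beta\}$, let $\omega_h$ be a unit normal, within that plane, to the line $o_\alpha o_\beta$. For large $T$, set

$$w_h^*=(\omega_h,\,-T\omega_h\cdot o_\alpha).$$

By Lemma 3.2(a), there are points $\zeta_0,\dots,\zeta_J$ such that the combinations $\sum_l\lambda_l\sigma(w\cdot\tilde\zeta_l)$ with $\sum_l\lambda_l=0$ realize every jet at any one of the points $(\omega_h,0)$. Take as inputs the $\nu$ clusters $\{To_\alpha+\zeta_l\}_{l=0}^J$. The remaining inputs are arbitrary.

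Fix a unit $h$, an index $\alpha$ in its pair, and a jet $\varphi$ centered at $w_h^*$. The shear $(\omega,b)\mapsto(\omega,b+T\omega\cdot o_\alpha)$ sends $w_h^*$ to $(\omega_h,0)$, and it and its inverse have norm $O(T)$. So there is a combination $g_\varphi^\alpha$ of the functions $g_j$ of cluster $\alpha$ whose jet at $w_h^*$ is $\varphi$. Its coefficients sum to zero and are bounded by a power of $T$.

The jets of $g^\alpha_\varphi$ at all units are bounded by a power of $T$. At a unit whose pair omits $\alpha$, the jet is exponentially small. Indeed, all arguments of $\sigma$ then have the same sign and modulus at least a constant times $T$. The derivatives of $\sigma$ decay exponentially, and its limiting value cancels because the coefficients sum to zero.

For the pair $\{\alpha,\beta\}$ of unit $h$, consider

$$g^\alpha_\varphi(w)\,g^\beta_\psi(w')-g^\beta_\psi(w)\,g^\alpha_\varphi(w').$$

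This is a kernel $K_C$ with $C$ antisymmetric. Its jet at unit $h$ is the truncation of $\varphi(w)\psi(w')-\psi(w)\varphi(w')$, and such truncations span the antisymmetric jets. Every other unit omits $\alpha$ or $\beta$, so the jet there tends to zero as $T\to\infty$. Thus the range of (11) contains vectors converging to a fixed basis, and (11) is onto for large $T$. ∎

The last lemma is the classical graph transform, with constants uniform in the step length.

**Lemma 3.4.** *Let $\Omega$ be a compact convex set in a finite-dimensional normed space. Let $(y,z)\mapsto(y^+,\,z+\gamma\varphi(y,z))$ map $\Omega\times\mathbb R^d$ into itself and have uniformly continuous derivative. Suppose that*

$$\|\partial_y\varphi\|,\ \|\partial_z\varphi\|\le L,\qquad\|\partial_zy^+\|\le\gamma L,\qquad\|\partial_yy^+\|\le1-\gamma\Lambda_0,$$

*where $\Lambda_0\ge8L$ and $0<\gamma\Lambda_0\le1$. Then there is an invariant $C^1$ graph $y=\psi(z)$ with $\|D\psi\|\le2L/\Lambda_0$. Each step multiplies $|y-\psi(z)|$ by at most $1-\gamma\Lambda_0/2$.*

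**Proof.** Put $\ell=2L/\Lambda_0$. For an $\ell$-Lipschitz function $\psi$, the map $z\mapsto z+\gamma\varphi(\psi(z),z)$ is a bijection with $(1-2\gamma L)^{-1}$-Lipschitz inverse. The image of the graph of $\psi$ is therefore the graph of a function $\psi^\sharp$, with Lipschitz constant at most

$$\frac{(1-\gamma\Lambda_0)\ell+\gamma L}{1-2\gamma L}\le\ell .$$

Moreover, $|y^+-\psi^\sharp(z^+)|\le(1-\gamma\Lambda_0+\gamma\ell L)\,|y-\psi(z)|$. Hence $\psi\mapsto\psi^\sharp$ is a contraction in the supremum norm, and its fixed point attracts as stated. The induced map on slopes has Lipschitz constant at most $(1-\gamma\Lambda_0+\gamma\ell L)/(1-2\gamma L)<1$. The fiber contraction theorem (Hirsch & Pugh, 1970) shows that the fixed point is $C^1$. ∎

**Proof of Theorem 2.1.** Fix $(x^*,\xi_1,\dots,\xi_q)$ satisfying Lemmas 3.2(b) and 3.3. Decrease $\varepsilon$ so that every field within $\varepsilon$ of $V$ points strictly into $D$. Let $D'$ be a closed ball containing $D$ in its interior.

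*Step 1: a chart.* By (3), we can choose $q$ coordinates of $x$ that include $c,a_1,\dots,a_m$ and exclude the first $d$ coordinates of $w_1$. By Lemma 3.2(b), the remaining coordinates form a chart on each level set of $\Phi$ near $x^*$.

Write these coordinates, centered at $x^*$, as $\iota=(\iota_1,\iota_2)$, where $\iota_2$ consists of the $d$ coordinates of $w_1$. All of them are hidden-layer weights or thresholds. The matrix $\Gamma(x)=D\iota\,\Pi_x\,D\iota^{\top}$ is positive definite. In terms of the blocks of $\Gamma(x^*)$, put

$$E=\Gamma_{21}\Gamma_{11}^{-1},\qquad S=\Gamma_{22}-E\Gamma_{12},\qquad v=\iota_1/\rho,\qquad z=\iota_2/\rho-Ev .$$

The Schur complement $S$ is invertible. Write $\chi=(v,z)$.

*Step 2: a model field.* Define

$$Y(v,z)=\big(-\Lambda\Gamma_{11}v+\Gamma_{12}S^{-1}V(z+Ev),\ \ V(z+Ev)\big). \tag{12}$$

Let $L$ be $3$ plus the $C^1$ norm, on $\{|v|\le1\}\times D'$, of this field with $\Lambda=0$. Put $\Lambda_0=\Lambda\lambda_{\min}(\Gamma_{11})-L$. Choose $\theta\in(0,1)$ small and then $\Lambda$ large, so that $\|E\|\theta\le\varepsilon/2$, $\Lambda_0\ge8L$, $\Lambda_0\theta\ge L$, and

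$$\|V(\cdot+E\psi)-V\|_{C^1(D')}\le\varepsilon/4\quad\text{whenever }|\psi|\le\theta,\ \|D\psi\|\le2L/\Lambda_0. \tag{13}$$

If $q=n-d$, the variable $v$ is absent and we take $\Lambda_0=8L$.

*Step 3: realizing the model.* Consider the field on weight space

$$D\iota^{\top}\big(-\Lambda\iota_1,\ \rho S^{-1}V(\iota_2/\rho)\big). \tag{14}$$

Its $c$- and $a$-components vanish. Its $w_h$-component is a polynomial in $w_h-w_h^*$ alone, of degree at most $k$ and with coefficients $O(\rho^{1-k})$. Let $C$ be the matrix given by Lemma 3.3.

By linearity, on a ball of radius $O(\rho)$ about $x^*$, the field $X_C$ differs from (14) by $O(\rho^2)$, and their derivatives differ by $O(\rho)$. Consequently, on the level set through $x^*$ and in the coordinates $\iota/\rho$, the field $\Pi X_C$ converges in $C^1$ on bounded sets, as $\rho\to0$, to

$$\Gamma(x^*)\big(-\Lambda v,\ S^{-1}V(z+Ev)\big).$$

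In the coordinates $\chi$, this limit is exactly $Y$.

Fix a small $\rho$, and with it $C$. Take $\kappa$ and the order from Lemma 3.1, and put $\tau=\kappa R^2$. Then $A/\tau=C+O(1/R)$. Let $W$ be the field $\tau^{-1}\Pi Q$ on $M$, written in the chart $\chi$. The level sets of $\Phi$ vary smoothly with $\bar y$. So (8) gives, for small $\delta\le\rho^2$ and large $R_0$,

$$\|W-Y\|_{C^1(\{|v|\le\theta\}\times D')}\le\min(1,\varepsilon/8). \tag{15}$$

In particular, $W$ points strictly inward on both boundary faces of $\mathcal B=\{|v|\le\theta\}\times D$. From now on the training set and its order are fixed, and constants may depend on them.

*Step 4: the epoch map near $M$.* Extend $\chi$ off $M$ by composing it with the nearest point projection onto $M$. This defines the map $z$ of the theorem. With $u=\Phi-\bar y$, the pair $(u,\chi)$ is a coordinate system on a thin tube around the part of $M$ considered in (15).

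We have $\nabla f=R\,D\Phi^{\top}u$, and $D\chi\,D\Phi^{\top}=0$ on $M$. Thus (7) becomes

$$\begin{aligned}u^+&=u-\eta H(\chi)u+\eta^2F(\chi)+O\big(\eta(|u|+\eta)^2\big),\\ \chi^+&=\chi+\gamma W(\chi)+e,\qquad e=O\big(\eta(|u|+\eta)^2\big).\end{aligned} \tag{16}$$

Here $\gamma=\tau\eta^2$, the matrix $H=R\,D\Phi D\Phi^{\top}$ is positive definite, and $F=D\Phi\,Q$. The remainders are smooth in $(u,\chi,\eta)$.

For small $|u|$ and $\eta$, there are $\mu,C_0>0$ with

$$|u^+|\le(1-\mu\eta)|u|+C_0\eta^2. \tag{17}$$

By convexity, $|u^+|^2\le(1-\mu\eta)|u|^2+C_0^2\eta^3/\mu$. This bounds $\eta|u|^2$, and gives

$$|e|\le C_1\big(|u|^2-|u^+|^2\big)+C_2\eta^3. \tag{18}$$

*Step 5: proof of (i) and (ii).* Write $\mathcal B=\{\beta_1\le0,\ \beta_2\le0\}$, using smooth defining functions of the two faces that are $1$-Lipschitz near $\mathcal B$. For small $\delta'>0$, put

$$\mathcal T=\{|u|\le\delta',\ \ \beta_l(\chi)+C_1|u|^2\le0\ \text{ for }l=1,2\}.$$

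This set has the stated geometric properties when $\rho$ and $\delta'$ are small. By (17), the condition $|u|\le\delta'$ is preserved once $C_0\eta_*\le\mu\delta'$. By (18),

$$\beta_l(\chi^+)+C_1|u^+|^2\le\beta_l(\chi)+C_1|u|^2+\tau\eta^2\,\nabla\beta_l\cdot W+O(\eta^3).$$

By compactness there is $c_0>0$ such that $\nabla\beta_l\cdot W\le-c_0$ on $\mathcal B\cap\{\beta_l\ge-c_0\}$. On that set the $l$-th condition is preserved for small $\eta_*$. Where $\beta_l<-c_0$, it is preserved because $\delta'$ and the step are small. Hence $G_\eta(\mathcal T)\subset\mathcal T$ for all $\eta\le\eta_*$.

Over any interval of epochs, (18) gives

$$\sum|e_i|\le C_1\delta'^2+C_2\eta_*\sum\eta_i^2.$$

By (13) and (15), the $z$-component of $W$ is within $\varepsilon/2$ of $V(z)$. This proves (5) for small $\delta'$ and $\eta_*$.

If $\sum\eta_i=\infty$, then (17) gives $\limsup|u_i|\le(C_0/\mu)\limsup\eta_i$, which is the first claim of (ii). If $\sum\eta_i^2<\infty$, it gives $\sum\eta_i|u_i|<\infty$. Since $|x^{i+1}-x^i|=O(\eta_i|u_i|+\eta_i^2)$, the iterates then converge.

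*Step 6: proof of (iii).* Substitute $\hat u=u/\eta-H(\chi)^{-1}F(\chi)$ in (16). Taylor's formula gives

$$\hat u^+=(I-\eta H(\chi))\hat u+\eta^2\mathcal R_1,\qquad\chi^+=\chi+\gamma W(\chi)+\eta^3\mathcal R_2, \tag{19}$$

where $\mathcal R_1,\mathcal R_2$ are smooth in $(\hat u,\chi,\eta)$ up to $\eta=0$.

By (17), along every orbit from $\mathcal T$ the variable $\hat u$ eventually lies in a ball independent of $\eta$. By (19), it then enters and remains in $\{|\hat u|\le C_3\eta\}$, for a suitable $C_3$. On this set $\|\partial_\chi\hat u^+\|\le C_4\eta^2$.

Take $y=(\hat u,v)$ with norm $(\tau/C_4)|\hat u|+|v|$, and let $\Omega=\{|\hat u|\le C_3\eta,\ |v|\le\theta\}$. We check Lemma 3.4 for $z\in D'$ and small $\eta$, using (12), (15) and (19).

- The inequality $\Lambda_0\theta\ge L$ gives $|v^+|\le\theta$, so $y^+\in\Omega$.
- The derivative $\partial_yy^+$ contracts a variation of $\hat u$ by a factor at most $1-\mu\eta/2\le1-\gamma\Lambda_0$.
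- It contracts a variation of $v$ by a factor at most $1-\gamma\Lambda\lambda_{\min}(\Gamma_{11})+\gamma L=1-\gamma\Lambda_0$.
- The remaining bounds follow from the definition of $L$. Its margin of $3$ absorbs the error (15), the remainder $\mathcal R_2$ and the term $\partial_\chi\hat u^+$.

To extend the map to all $z\in\mathbb R^d$, precompose $y^+$ and the increment of $z$ with a smooth radial $1$-Lipschitz map of $\mathbb R^d$ into $D'$ that is the identity on $D$. This preserves the bounds and does not affect orbits from $\mathcal T$.

Let $\mathcal N_\eta$ be the part over $D$ of the graph given by Lemma 3.4, and let $\psi$ be the $v$-component of that graph. By (19), $V_\eta(z)$ is the $z$-component of $W(\psi(z),z)$ up to $O(\eta)$ in $C^1$. Now (13) and (15) give (6). Finally, $\mathcal N_\eta$ is forward invariant because $V_\eta$ points uniformly into $D$ and $\gamma$ is small. ∎

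**Proof of Corollary 2.2.** Take
$$V(z)=(1-|z|^2)z+(-z_2,z_1),\qquad D=\{1/2\le|z|\le2\},$$
and $\varepsilon<1/2$. Then $|V|\ge1/2$ on $D$. Square summable rates give convergence by (ii).

Suppose instead that $\sum\gamma_i=\infty$ and $x^i\to\bar x$. Dividing (5) by $\sum\gamma_l$ and letting $i'\to\infty$ gives $|V(z(\bar x))|\le\varepsilon$, a contradiction.

By the proof of Lemma 3.2(b), for almost every $x^*$ the outputs at some $n$ test inputs form coordinates near $x^*$. For small $\varepsilon$ these coordinates cover $\mathcal T$, so one of the outputs fails to converge.

A fixed point of $G_\eta$ in $\mathcal T$ would be a convergent orbit with a constant rate, which we have excluded. Finally, a continuous function cannot strictly decrease at its minimizer over the compact forward invariant set $\mathcal T$. ∎

**Proof of Corollary 2.3.** Suspending the planar hyperbolic attractor of Plykin (1974) in a solid torus gives a smooth vector field on $\mathbb R^3$ with a hyperbolic attractor of unstable dimension one. By the cone characterization of hyperbolicity (Katok & Hasselblatt, 1995), there are a trapping region $D$, a time $T$ and a continuous field of narrow cones on $D$ with the following property. The time-$T$ map sends the cones strictly into one another and expands their vectors by a factor greater than $2$.

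This property is open in the $C^1$ topology. Take a sufficiently close polynomial field $V$, and let $k_0$ be its degree. For small $\varepsilon$ and $\eta$, Gronwall's inequality shows that the $\lfloor T/\gamma\rfloor$-th iterate $\Psi$ of (6) is $C^1$-close to the time-$T$ map. So $\Psi$ has the same cone property.

Choose $\ell_0$ so that every arc tangent to the cones, of length at most $\ell_0$, has its endpoints at least half its length apart. Let $L_1$ bound $\|D\Psi\|$. The $s$-th image of one such arc has length at least $\text{const}\cdot2^s$. Mark points on this image at arclength spacing $\ell_0$.

The orbits leading to any two marks have arclength separation in $[\ell_0/L_1,\ell_0]$ at some time between $0$ and $s$. At that time they are at least $\ell_0/(2L_1)$ apart. Hence $\Psi$ has entropy at least $\log2$, and $G_\eta$ has entropy at least $\tau\eta^2(\log2)/T$ on $\mathcal N_\eta$. ∎

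**Remark 3.1.** Let $d\le p-1$ and $q\le n-d-1$. In Step 1 we may include the $p$-th coordinate of $w_1$ in $\iota_1$, and in Step 5 we may take $\delta'\le\rho^2$. Choose $\zeta$ with $w_1^*\cdot\tilde\zeta=0$. For $l\le d$, put $e_l'=e_l-(\omega^*_{1,l}/\omega^*_{1,p})e_p$, where the $e_l$ are the coordinate vectors of $\mathbb R^p$.

For almost every $x^*$, the vector $e_l'$ is orthogonal to $\omega_1^*$ and to no other $\omega_h^*$. At the test input $\zeta+e_l'/\rho$, all units but the first therefore saturate as $\rho\to0$. Uniformly on $\mathcal T$, the output there is

$$\text{const}+a_1^*\,\sigma(z_l)+O(\theta)+o(1).$$

Since $\theta$ may be taken as small as we wish, these $d$ predictions display the prescribed dynamics at an amplitude independent of $\rho$.
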